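\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[T1]{fontenc}
\usepackage{url}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\F{{\rm F}}
\def\gen{{\rm gen}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{restated}{Theorem}

\begin{document}
\title{Generalization of the MiMuon Optimizer:\\ A Short Proof and Its Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MiMuon is an optimizer for matrix parameters that switches between Muon and momentum SGD according to the gaps between the singular values of its momentum. The main theorem of Huang, Luo and Chen asserts that its generalization error on $N$ examples after $T$ iterations is $O(\frac1N)$ in two regimes: bounded $T$ with step size $\eta=O(1)$, and large $T$ with $\eta=\frac1T$. In this paper, we prove the dimension-free bound $O\big(\frac{\eta T\min\{T,N\}}{N}\big)$ in a few lines, by counting the examples that the optimizer reads. The proof needs only a Lipschitz loss, and uses no matrix perturbation theory, second trajectory or stability recursion. It gives the first regime in full, and the second with a constant proportional to $T$. We then show that the second regime is false with a constant independent of $T$: on one fixed smooth $2\times2$ problem the error is at least $\frac{\sqrt{\min\{T,N\}}}{300N}$ for all $N$ and $T$. Finally, for smooth losses, replacing the switch by singular value clipping gives $O(\frac1N)$ uniformly in $T$ when $\eta=\frac1T$.
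\end{abstract}

\section{Introduction}
The Muon optimizer~\cite{jordan} trains a weight matrix by moving along the orthogonal polar factor of a momentum matrix. Much of its theory concerns the optimization error, see for example~\cite{lihong,shen}. Recently, Huang, Luo and Chen~\cite{huang} turned to its generalization error. They introduced MiMuon, which orthogonalizes the momentum only when its singular values are separated by a threshold $\tau$, and otherwise takes a momentum SGD step. Their main result~\cite[Theorem~2]{huang} asserts a generalization error of $O(\frac1N)$ in each of the following regimes:
\begin{itemize}
\item[(A)] the iteration number is $T=O(1)$ and the step size is $\eta=O(1)$;
\item[(B)] $T$ is large and $\eta=\frac1T$.
\end{itemize}
Their argument is based on algorithmic stability~\cite{bousquet,hardt}. It runs the optimizer on two neighboring datasets, compares singular vectors through a Davis--Kahan theorem~\cite{yu}, and carries two coupled error sequences through an induction. Subsequently, Chang et al.~\cite{chang} studied orthogonalized momentum with client sampling. They also use a stability recursion, combined with Lipschitz bounds for smoothed polar maps or with a spectral condition on both neighboring trajectories.

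An older observation avoids such recursions: an example that is never sampled cannot affect the output. Hardt, Recht and Singer~\cite[Lemma~3.11]{hardt} used it for nonconvex SGD, and Lei~\cite[Theorem~4.14]{lei} developed it into stability bounds for all sampling-determined algorithms. More recently, Shin and Park~\cite{shin} studied rounded updates, which are discontinuous. They obtained a stability bound of order $\eta T\min\{1,T/N\}$ for rounded SGD, and showed that rounding can slow the generalization rate of full-batch gradient descent from $1/N$ to $1/\sqrt N$.

In this paper, we apply that observation to MiMuon. The output stays in a deterministic ball of radius $O(\eta T)$, so each sampled example contributes $O(\eta T/N)$ to the generalization error, and the other examples contribute nothing. This proves (A). If the hidden constant may depend on $T$, it also proves (B). However, \cite{huang} chooses $\eta=\frac1T$ in order to remove that dependence. \emph{We do not prove (B) in this uniform sense, because it is false}, and we give a counterexample. Table~\ref{tab:1} collects the results.

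\begin{table}[t]
\centering
\caption{\textbf{Generalization error} with $N$ examples and $T$ iterations. The constants in our bounds do not depend on $N$, $T$ or the dimensions.}
\label{tab:1}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
\hline
\textbf{Algorithm} & \textbf{Regime} & \textbf{Stated in~\cite{huang}} & \textbf{This paper}\\ \hline
MiMuon & (A) & $O(1/N)$ & $O(1/N)$, Theorem~\ref{th:1}\\ \hline
MiMuon & (B) & $O(1/N)$ & $O(\min\{T,N\}/N)$, Theorem~\ref{th:1}\\
 & & & $\Omega(\sqrt{\min\{T,N\}}/N)$, Theorem~\ref{th:2}\\ \hline
Clipped variant & (A), (B) & -- & $O(1/N)$ for smooth losses, Theorem~\ref{th:3}\\ \hline
\end{tabular}
\end{table}

\subsection*{Contributions}
\begin{itemize}
\item[1)] We give a short, self-contained proof of the MiMuon bound in regime (A), from one of the three assumptions of~\cite{huang}. The counting idea is due to~\cite{hardt,lei}. What we add is that it suffices here, with no dependence on the dimensions, because the gap test limits the rank of an orthogonalized step.
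\item[2)] We disprove the uniform bound in regime (B) for every threshold and every momentum parameter. Moreover, the guarantee of~\cite{huang} holds along a schedule $T=T(N)$ if and only if the schedule is bounded. Thus the short proof covers every schedule for which that theorem is true.
\item[3)] For comparison, we show by the standard argument of~\cite{hardt} that a known continuous mixture of Muon and momentum SGD does have the uniform rate on smooth losses.
\end{itemize}

\section*{Notations}
We write $[N]=\{1,\ldots,N\}$ and $r=\min\{m,n\}$. On $\R^{m\times n}$, the Frobenius inner product, Frobenius norm and spectral norm are $\langle\cdot,\cdot\rangle$, $\|\cdot\|_\F$ and $\|\cdot\|_2$. A singular value decomposition $M=U\Sigma V^\top$ is always compact, so $\Sigma$ lists the nonzero singular values and $\|UV^\top\|_\F^2$ is the rank of $M$. We put $\gap(M)=\min_{i\ne j}|\Sigma_{ii}-\Sigma_{jj}|$, with $\gap(M)=\infty$ when the rank is at most one. Finally, $\sign(0)=0$.

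\section{Preliminaries}
\subsection{Problem Setup}
Let $f(W;\xi)\ge0$ be a loss that is differentiable, and possibly nonconvex, in $W\in\R^{m\times n}$. The training set $S=(\xi_1,\ldots,\xi_N)$ consists of independent examples with law $\mathcal D$. The population risk, assumed finite, and the empirical risk are
\[
F(W)=\E_{\xi\sim\mathcal D}[f(W;\xi)],\qquad F_S(W)=\frac1N\sum_{i=1}^Nf(W;\xi_i).
\]

\subsection{Definition of Generalization Error}
As in the generalization proofs of~\cite{huang}, the optimizer accesses $S$ through indices $j_1,\ldots,j_T$ that are uniform on $[N]$, independent of each other and independent of $S$. The generalization error of its output $W_T$ is
\[
\gen=\E\big[F(W_T)-F_S(W_T)\big],
\]
where the expectation is over both $S$ and the indices.

\section{The MiMuon Optimizer}
Algorithm~\ref{alg:1} describes all the methods in this paper. They differ only in the gradient mapping $\Phi$. For $M=U\Sigma V^\top$ and a threshold $\tau>0$, Muon~\cite{jordan} and MiMuon~\cite{huang} use
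\[
\Phi_{\rm Muon}(M)=UV^\top,\qquad
\Phi_{\rm MiMuon}(M)=\begin{cases}UV^\top&\text{if }\gap(M)\ge\tau,\\ M&\text{otherwise.}\end{cases}
\]
We also consider singular value clipping, which has been studied as an alternative to orthogonalization in~\cite{yi,musec} among others:
\[
\Phi_{\rm clip}(M)=U\diag\big(\min\{\Sigma_{ll}/\tau,1\}\big)V^\top .
\]
This equals $UV^\top$ when all nonzero singular values are at least $\tau$, and $M/\tau$ when they are all at most $\tau$.

\begin{algorithm}[ht]
\caption{Momentum method with gradient mapping $\Phi$}
\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} dataset $S$, $\eta>0$, $\beta\in(0,1]$ and $0\le\lambda\le1/\eta$;
\STATE \textbf{Initialize:} a fixed $W_0\in\R^{m\times n}$ and $M_0=0$;
\FOR{$t=1,\ldots,T$}
\STATE Choose $j_t$ uniformly from $[N]$;
\STATE $M_t=\beta\nabla f(W_{t-1};\xi_{j_t})+(1-\beta)M_{t-1}$;
\STATE $W_t=(1-\eta\lambda)W_{t-1}-\eta\Phi(M_t)$;
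\ENDFOR
\STATE \textbf{Output:} $W_T$.
\end{algorithmic}
\end{algorithm}

\section{Generalization Analysis}
This section states our results, and Appendix~\ref{app} proves them. We begin with the three hypotheses of~\cite{huang}.

\begin{assumption}[\textbf{Population Smoothness}]\label{ass:s}
$\|\nabla F(W)-\nabla F(W')\|_\F\le L\|W-W'\|_\F$ for all $W,W'$.
\end{assumption}

\begin{assumption}[\textbf{Lipschitz Loss}]\label{ass:g}
$|f(W;\xi)-f(W';\xi)|\le G\|W-W'\|_\F$ for all $W,W',\xi$.
\end{assumption}

\begin{assumption}[\textbf{Bounded Variance}]\label{ass:v}
For all $W$, we have $\E_\xi[\nabla f(W;\xi)]=\nabla F(W)$ and $\E_\xi\|\nabla f(W;\xi)-\nabla F(W)\|_\F^2\le\sigma^2$.
\end{assumption}

Our first theorem uses only Assumption~\ref{ass:g}. Our counterexample satisfies all three, together with the following strengthening of Assumption~\ref{ass:s}.

\begin{assumption}[\textbf{Smoothness of Each Loss}]\label{ass:e}
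$\|\nabla f(W;\xi)-\nabla f(W';\xi)\|_\F\le L\|W-W'\|_\F$ for all $W,W',\xi$, where $L>0$.
\end{assumption}

\begin{theorem}\label{th:1}
Under Assumption~\ref{ass:g}, for all $N,T\ge1$ and all inputs of Algorithm~\ref{alg:1},
\begin{equation}\label{eq:main}
|\gen|\le\frac{2GR\,\eta T\min\{T,N\}}{N},
\end{equation}
where $R=1+G/\min\{\tau,1\}$ for MiMuon and $R=\sqrt r$ for Muon.
\end{theorem}

\begin{remark}
For MiMuon with $\tau\ge1$, as in~\cite[Theorem~2]{huang}, we obtain $|\gen|\le2G(1+G)\eta T^2/N$. In regime (A) this is $O(\frac1N)$, with a constant free of $m,n,L,\sigma,\beta,\lambda$ and $W_0$. In regime (B) it is $2G(1+G)T/N$.
\end{remark}

\begin{remark}
Theorem~\ref{th:1} also gives the Muon bound $O\big(\frac1{N\kappa^T}\big)$ of~\cite[Theorem~1]{huang} in the small-gap case considered there. Suppose that a number $\kappa\in(0,1)$ satisfies $\gap(M_t)\ge\kappa$ almost surely for all $t$. Then Muon coincides with MiMuon at $\tau=\kappa$, so
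\[
|\gen|\le\frac{2G(1+G)\eta T^2}{N\kappa}.
\]
For $\eta=O(1)$ and $\kappa\le\kappa_0<1$, this is $O\big(\frac1{N\kappa^T}\big)$ uniformly in $T$, because $\sup_TT^2\kappa_0^{T-1}<\infty$.
\end{remark}

\begin{theorem}\label{th:2}
Let $\tau>0$ and $\beta\in(0,1]$. There is a loss on $\R^{2\times2}$, with $\mathcal D$ uniform on $\{-1,1\}$, that does not depend on $N$ or $T$, satisfies Assumptions~\ref{ass:s}--\ref{ass:e}, and has the following property. For both MiMuon and Muon with $W_0=0$, $\lambda=0$ and $\eta=\frac1T$,
\begin{align}
\gen&\ge\frac{\sqrt{\min\{T,N\}}}{300N}\quad\text{for all }N,T\ge1, &&\text{if }\beta=1;\label{eq:low1}\\
\liminf_{T\to\infty}\ \gen&\ge\frac1{5\sqrt N}\quad\text{for all }N\ge1, &&\text{if }\beta<1.\label{eq:low2}
\end{align}
\end{theorem}

\begin{remark}
Hence no bound $|\gen|\le C/N$ holds in regime (B) with $C$ independent of $N$ and $T$, even if $C$ may depend on the whole problem and on $\tau$ and $\beta$. By~\eqref{eq:low1}, $N\cdot\gen$ is unbounded along every unbounded schedule $T=T(N)$. Already $T=N$ gives an error of order at least $1/\sqrt N$.
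\end{remark}

\begin{remark}
The proof in~\cite{huang} relies on $\|\Phi(M)-\Phi(M')\|_\F\le2\sqrt2\,\|M-M'\|_\F$ for MiMuon with $\tau\ge1$. This inequality can fail even when both matrices pass the gap test. For small $\delta>0$, the matrices $\diag(\pm\delta,\tau+1)$ are at distance $2\delta$, while their images are at distance $2$. Davis--Kahan bounds control left and right singular vectors up to separate signs, and $UV^\top$ depends on the products of those signs.
\end{remark}

\begin{theorem}\label{th:3}
Under Assumptions~\ref{ass:g} and~\ref{ass:e}, Algorithm~\ref{alg:1} with $\Phi=\Phi_{\rm clip}$ satisfies
\begin{equation}\label{eq:clip}
|\gen|\le\frac{2G^2}{LN}\big(e^{L\eta T/\tau}-1\big).
\end{equation}
\end{theorem}

\begin{remark}
With $\eta=\frac1T$, this is $O(\frac1N)$ uniformly in $T$. It concerns a different optimizer and a stronger smoothness assumption than~\cite[Theorem~2]{huang}. The proof is the growth recursion of~\cite{hardt}, applied to a Lipschitz gradient mapping as in~\cite{chang}.
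\end{remark}

\section{Conclusion}
For a bounded number of iterations, the $O(\frac1N)$ generalization error of MiMuon follows from two facts: the steps are bounded, and few examples are read. Muon shares both properties, so in fixed dimension this rate does not distinguish the two optimizers. For an unbounded number of iterations with $\eta=\frac1T$, the rate fails for both, while singular value clipping attains it on smooth losses. Our results do not address the convergence analysis or the experiments of~\cite{huang}.

{\small
\begin{thebibliography}{99}
\bibitem{bousquet} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.
\bibitem{chang} D.~Chang, Q.~Shi, L.~Zhang, Y.~Li, and R.~Zhang. A note on stability for orthogonalized matrix momentum with client sampling. arXiv:2606.01720, 2026.
\bibitem{hardt} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016. Numbering as in arXiv:1509.01240.
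\bibitem{huang} F.~Huang, Y.~Luo, and S.~Chen. MiMuon: Mixed Muon optimizer with improved generalization for large models. arXiv:2605.19619, 2026.
\bibitem{jordan} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. \url{https://kellerjordan.github.io/posts/muon/}, 2024.
\bibitem{lei} Y.~Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. In \emph{COLT}, 2023. Numbering as in arXiv:2206.07082.
\bibitem{lihong} J.~Li and M.~Hong. A note on the convergence of Muon. arXiv:2502.02900, 2025.
\bibitem{musec} Z.~Liu, M.~Wang, and L.~Luo. Musec: MomentUm SpEctral Clipping for stable Muon-type training. arXiv:2609.11655, 2026.
\bibitem{shen} W.~Shen, R.~Huang, M.~Huang, C.~Shen, and J.~Zhang. On the convergence analysis of Muon. arXiv preprint, 2025.
\bibitem{shin} J.~Shin and S.~Park. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934, 2026.
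\bibitem{yi} A.~Yi. MuCon: Clipped Muon updates for LLM training. arXiv:2605.26459, 2026.
\bibitem{yu} Y.~Yu, T.~Wang, and R.~J.~Samworth. A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102(2):315--323, 2015.
\end{thebibliography}
}

\appendix

\section{Generalization Analysis}\label{app}
We now prove the three theorems. The proofs are independent of one another, and the first is the entire argument for regime (A).

\begin{restated}[\textbf{Restatement of Theorem~\ref{th:1}}]
Under Assumption~\ref{ass:g}, $|\gen|\le2GR\eta T\min\{T,N\}/N$, where $R=1+G/\min\{\tau,1\}$ for MiMuon and $R=\sqrt r$ for Muon.
\end{restated}

\begin{proof}
Gradients have norm at most $G$, so $\|M_t\|_\F\le G$. If $M_t$ has rank $q$ and passes the gap test, at most one of its nonzero singular values is below $\tau$. Then $(q-1)\tau^2\le G^2$, and its polar factor has norm $\sqrt q\le1+G/\tau$. Thus $\|\Phi(M_t)\|_\F\le R$ in both branches of MiMuon, and the same is immediate for Muon. With the deterministic matrix $\bar W=(1-\eta\lambda)^TW_0$, we get
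\[
\|W_T-\bar W\|_\F=\Big\|\eta\sum_{t=1}^T(1-\eta\lambda)^{T-t}\Phi(M_t)\Big\|_\F\le R\eta T .
\]
Since $\E f(\bar W;\xi_i)=F(\bar W)$, we can write
\[
\gen=\frac1N\,\E\sum_{i=1}^Nh_i,\qquad
h_i=\big[F(W_T)-F(\bar W)\big]-\big[f(W_T;\xi_i)-f(\bar W;\xi_i)\big].
\]
Condition on $j_1,\ldots,j_T$. If $i$ is not among them, then $\xi_i\sim\mathcal D$ is independent of $W_T$, so $h_i$ has conditional mean zero. There are at most $\min\{T,N\}$ other indices, and each has $|h_i|\le2GR\eta T$ by Assumption~\ref{ass:g}.
\end{proof}

\begin{restated}[\textbf{Restatement of Theorem~\ref{th:2}}]
For each $\tau>0$ and $\beta\in(0,1]$, there is a fixed $2\times2$ problem satisfying Assumptions~\ref{ass:s}--\ref{ass:e} on which MiMuon and Muon, with $W_0=0$, $\lambda=0$ and $\eta=\frac1T$, obey~\eqref{eq:low1} if $\beta=1$ and~\eqref{eq:low2} if $\beta<1$.
\end{restated}

\begin{proof}
Write $x$ and $y$ for the two diagonal entries of $W$. The entry $y$ will serve as a clock. The entry $x$ will first take a vote among the sampled examples, and then move at full speed in the winning direction.

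\medskip\noindent\textbf{The loss.}
Let $\theta=1/e$. This number is irrational, with $\theta>1/3$ and $(1-\theta)^2>0.39$. Choose a $C^\infty$ function $\chi:\R\to[-1,1]$ with $\chi=1$ on $(-\infty,\theta]$ and $\chi(1)=-1$, and put $a(y)=(\theta-y)\chi(y)$. Then
\[
a(y)=\theta-y\ \text{ for }y\le\theta,\qquad|a(y)|\le|\theta-y|,\qquad a(1)=1-\theta .
\]
Let $A=\max_{[0,1]}|a'|$ and $c=2+\tau/\beta+A$, and define
\[
f(W;\xi)=C-\omega(W)\Big(cy+\frac{x^2}2+a(y)\,\xi x\Big),\qquad\xi\in\{-1,1\}.
\]
Here $\omega$ is a compactly supported $C^\infty$ function equal to $1$ on $\{\|W\|_\F\le2\}$, and $C$ is large enough that $f\ge0$. The first and second derivatives of $f$ are bounded and $\xi$ takes two values, so Assumptions~\ref{ass:s}--\ref{ass:e} hold.

\medskip\noindent\textbf{The iterates.}
At $W=\diag(x,y)$ with $|x|\le1$ and $0\le y\le1$,
\[
-\nabla f(W;\xi)=\diag\big(x+a(y)\xi,\ c+a'(y)\xi x\big).
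\]
The first entry is at most $2$ in absolute value, and the second is at least $2+\tau/\beta$. The momentum combines past gradients with nonnegative weights of total $1-(1-\beta)^t\ge\beta$. So, as long as the earlier iterates have this form, $-M_t=\diag(u_t,v_t)$ with $v_t-|u_t|\ge\tau$. The gap test then passes, and both optimizers use $-\Phi(M_t)=\diag(\sign u_t,1)$. Writing $z_t=\xi_{j_t}$, we obtain by induction that $W_t=\diag(x_t,t/T)$ for $0\le t\le T$, where $x_0=u_0=0$ and
\begin{equation}\label{eq:dyn}
u_{t+1}=(1-\beta)u_t+\beta\big(x_t+a(t/T)z_{t+1}\big),\qquad x_{t+1}=x_t+\frac{\sign u_{t+1}}T .
\end{equation}
Let $\mu=\frac1N\sum_i\xi_i$. Given $S$, the $z_t$ are independent signs with mean $\mu$. Evaluating $F-F_S$ at $W_T$ and expanding the moments of $\mu$ gives
\begin{equation}\label{eq:gap}
\gen=(1-\theta)\,\E[\mu x_T],\qquad\E\mu^2=\frac1N,\qquad\E\mu^4\le\frac3{N^2}.
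\end{equation}

\medskip\noindent\textbf{The case $\beta=1$.}
Put $X_t=Tx_t$, so that $X_{t+1}=X_t+\sign\big(X_t+Ta(t/T)z_{t+1}\big)$. Let $k\ge1$ be the integer with $2k-2<\theta T<2k$. Then $2k-1\le T$ and $k>T/6$. Let $s$ be the majority sign of $z_1,\ldots,z_{2k-1}$, and let $\nu\le2k-1$ be the time of its $k$-th appearance. For $t<\nu$, neither sign has appeared $k$ times, so
\[
|z_1+\cdots+z_t|\le2(k-1)-t<\theta T-t=Ta(t/T).
\]
By induction, $X_t=z_1+\cdots+z_t$ for all $t\le\nu$. In particular $sX_\nu=2k-\nu$. This exceeds $|\theta T-\nu|$, because $\theta T<2k$ and $\nu-\theta T<1\le2k-\nu$. Whenever $sX_t>|\theta T-t|$, the next step equals $s$ and the inequality persists. Therefore
\begin{equation}\label{eq:final}
sx_T=\frac{T+2k-2\nu}T\ge\frac{T-(2k-2)}T>1-\theta .
\end{equation}
With $p=\frac{1+\mu}2$, for $k\le t\le2k-1$ we have
\[
\mu\,\E\big[s\mathbf 1_{\{\nu=t\}}\mid S\big]=\mu\binom{t-1}{k-1}\Big(p^k(1-p)^{t-k}-(1-p)^kp^{t-k}\Big)\ge0 .
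\]
By~\eqref{eq:final}, $sx_T$ is a function of $\nu$ that exceeds $1-\theta$. Summing over $t$ thus gives
\begin{equation}\label{eq:vote}
\mu\,\E[x_T\mid S]\ge(1-\theta)\,\mu\,\E[s\mid S].
\end{equation}

To estimate the right-hand side, realize $z_t$ as $\sign(\mu-Y_t)$, with $Y_t$ independent and uniform on $[-1,1]$. Then $s=\sign(\mu-H)$, where $H$ is the median of $Y_1,\ldots,Y_{2k-1}$. Its density on $[-1,1]$ is proportional to $(1-h^2)^{k-1}$, and $\E H^2=\frac1{2k+1}$. Let $\varphi(v)=\Pr(|H|\le v)$ for $v\ge0$. This function is nondecreasing and concave with $\varphi(0)=0$, and Chebyshev's inequality gives $\varphi(k^{-1/2})\ge\frac12$. By the symmetry of $H$,
\[
\mu\,\E[s\mid S]=|\mu|\,\varphi(|\mu|)\ge\frac{|\mu|}2\min\{1,\sqrt k\,|\mu|\}.
\]
The Paley--Zygmund inequality states that $\Pr(Z\ge\alpha\E Z)\ge(1-\alpha)^2(\E Z)^2/\E Z^2$ for $Z\ge0$ and $0<\alpha<1$. With $Z=\mu^2$ and $\alpha=\frac14$, it shows that $|\mu|\ge\frac1{2\sqrt N}$ with probability at least $\frac3{16}$. Combining this with~\eqref{eq:gap}, \eqref{eq:vote} and $k>T/6$, we conclude that
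\[
\gen\ge0.39\cdot\frac3{16}\cdot\frac{\sqrt{\min\{k,4N\}}}{8N}\ge\frac{\sqrt{\min\{T,N\}}}{300N}.
\]

\medskip\noindent\textbf{The case $\beta<1$.}
Fix a dataset with $\mu>0$. For all $T$, drive~\eqref{eq:dyn} by the same sequence $(z_t)_{t\in\mathbb Z}$ of independent signs with mean $\mu$, and set
\[
B_t=\beta\sum_{l\ge0}(1-\beta)^lz_{t-l}\in[-1,1].
\]
We first check that $\Pr(B_t>0)>\frac12$. Generate each $z_t$ by drawing a fair sign and, independently with probability $\mu$, overwriting it with $+1$. The corresponding average $B_t'$ of the fair signs is symmetric, and $B_t>B_t'$ almost surely. Choose $\ell$ with $(1-\beta)^\ell<\frac12$. If the latest $\ell$ signs are all overwritten, then $B_t>0$, and this event is independent of $B_t'$. Hence $\Pr(B_t\le0)\le(1-\mu^\ell)\Pr(B_t'<0)<\frac12$.

Now choose $\delta>0$ with $\Pr(B_t>\delta)>\frac12$. Let $\zeta_t=1$ if $B_t>\delta$ and $\zeta_t=-1$ otherwise, so that $\rho=\E\zeta_t>0$. The $\zeta_t$ are a fixed bounded function of the shifts of an i.i.d.\ sequence, so by Birkhoff's ergodic theorem their averages tend to $\rho$ almost surely. Fix an outcome on which they do. Then
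\begin{equation}\label{eq:erg}
\frac{\zeta_1+\cdots+\zeta_t}T=\frac{\rho t}T+o(1)\qquad(0\le t\le T),
\end{equation}
where, here and below, $o(1)$ tends to zero as $T\to\infty$ uniformly in $t$. In one step, $x_t$ and $a(t/T)$ change by at most $1/T$ and $A/T$. Unrolling~\eqref{eq:dyn} therefore gives, for $t_0:=\lceil\sqrt T\rceil\le t<T$,
\begin{equation}\label{eq:mom}
\big|u_{t+1}-x_t-a(t/T)B_{t+1}\big|\le\frac{1+A}{\beta T}+2(1-\beta)^{t+1}=o(1).
\end{equation}

Let $t_1=\lceil\theta T\rceil$. We claim that, for large $T$,
\[
Tx_t\ge\zeta_1+\cdots+\zeta_t-2t_0\qquad(0\le t\le t_1).
\]
For $t\le t_0$ this follows from $Tx_t\ge-t$. Suppose it holds at some $t$ with $t_0\le t<t_1$. If $\zeta_{t+1}=-1$, it holds at $t+1$ whatever the step is. If $\zeta_{t+1}=1$, then~\eqref{eq:erg} and~\eqref{eq:mom} give
\[
u_{t+1}\ge\frac{\rho t}T+\delta\Big(\theta-\frac tT\Big)-o(1)\ge\theta\min\{\rho,\delta\}-o(1)>0,
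\]
so the step is upward. This proves the claim, and hence $x_{t_1}\ge\rho\theta-o(1)$.

For $t\ge t_1$, \eqref{eq:mom} gives $u_{t+1}\ge x_t-(t/T-\theta)-o(1)$. The quantity $x_t-(t/T-\theta)$ is at least $\rho\theta-o(1)$ at $t_1$, and an upward step leaves it unchanged. So, for large $T$, all remaining steps are upward and $x_T\ge1-\theta$.

If $\mu<0$, the same argument applies to $(-x_t,-u_t,-z_t)$. Thus $\liminf_T\mu x_T\ge(1-\theta)|\mu|$ almost surely for every dataset, the case $\mu=0$ being trivial. Since $|\mu x_T|\le1$, Fatou's lemma, H\"older's inequality and~\eqref{eq:gap} yield
\[
\liminf_{T\to\infty}\ \gen\ge(1-\theta)^2\,\E|\mu|\ge0.39\,\frac{(\E\mu^2)^{3/2}}{(\E\mu^4)^{1/2}}\ge\frac{0.39}{\sqrt{3N}}\ge\frac1{5\sqrt N}.\qedhere
\]
\end{proof}

\begin{restated}[\textbf{Restatement of Theorem~\ref{th:3}}]
Under Assumptions~\ref{ass:g} and~\ref{ass:e}, the clipped variant satisfies $|\gen|\le2G^2(e^{L\eta T/\tau}-1)/(LN)$.
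\end{restated}

\begin{proof}
We first recall why clipping is Lipschitz: it is a rescaled projection onto a spectral norm ball. Let $M=U\Sigma V^\top$ and $P=\tau\Phi_{\rm clip}(M)$. For any $Q$ with $\|Q\|_2\le\tau$,
\[
\langle M-P,Q-P\rangle=\sum_{l:\,\Sigma_{ll}>\tau}(\Sigma_{ll}-\tau)\big((U^\top QV)_{ll}-\tau\big)\le0 .
\]
Take $Q=P':=\tau\Phi_{\rm clip}(M')$, and add the same inequality with $M$ and $M'$ exchanged. This gives $\|P-P'\|_\F^2\le\langle M-M',P-P'\rangle$, so $\Phi_{\rm clip}$ is $\frac1\tau$-Lipschitz.

Fix $i$. Let $W_t^{(i)},M_t^{(i)}$ come from a run with the same indices, in which $\xi_i$ is replaced by an independent copy. Put
\[
d_t=\max_{0\le l\le t}\E\|W_l-W_l^{(i)}\|_\F,\qquad b_t=Ld_t+\frac{2G}N .
\]
At step $l$, the two gradients differ in norm by at most $L\|W_{l-1}-W_{l-1}^{(i)}\|_\F+2G\mathbf 1_{\{j_l=i\}}$, which has mean at most $b_{l-1}$. The momentum weights sum to at most one, so $\E\|M_t-M_t^{(i)}\|_\F\le b_{t-1}$. It follows that $d_t\le d_{t-1}+\eta b_{t-1}/\tau$, that is, $b_t\le(1+L\eta/\tau)b_{t-1}$. Since $b_0=2G/N$,
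\[
d_T\le\frac{2G}{LN}\big(e^{L\eta T/\tau}-1\big).
\]
Finally, $W_T^{(i)}$ has the law of $W_T$ and is independent of $\xi_i$. Hence
\[
\big|\E[F(W_T)-f(W_T;\xi_i)]\big|=\big|\E[f(W_T^{(i)};\xi_i)-f(W_T;\xi_i)]\big|\le Gd_T,
\]
and averaging over $i$ proves~\eqref{eq:clip}.
\end{proof}

\end{document}
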